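# Minimax Regret on Curved Feasible Sets at Every Corruption Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the curvature of the feasible set helps in online convex optimization. Tsuchiya and Ito proved a regret bound of $O(A\ln T+\sqrt{CA\ln T})$ with $A=G^2\rho/L$. Here $\rho$ is the radius of a sphere that encloses the feasible set and touches it at the optimum, $L$ is the norm of the mean gradient there, $G$ is the Lipschitz constant, and $C$ is the corruption level. We improve this result with one deterministic algorithm that also has $O(\sqrt T)$ adversarial regret. In stochastic environments, the coefficient of $\ln T$ falls to $O(\sigma_\star^2\rho_0/L)$, where $\sigma_\star^2$ is the gradient variance at the optimum and $\rho_0$ is the local radius of curvature. In corrupted environments, we remove the enclosing-sphere assumption. The algorithm attains the minimax regret, up to a universal constant, for every convex growth function of the mean loss, every $C$ and every $T$. In particular, its regret at corners is independent of the horizon and the dimension, and its regret on $q$-uniformly convex sets with $q>2$ has no logarithmic factor. The upper bounds follow from a new inequality that controls the regret on every loss sequence by the Lorentz $\ell_{2,1}$ norm of the distances from the decisions to the comparator.

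## 1 Introduction

In online convex optimization (OCO), a learner repeatedly picks a point $x_t$ from a convex body $K$ of diameter $D$. It then pays a convex $G$-Lipschitz loss $f_t(x_t)$ and sees the gradient $g_t=\nabla f_t(x_t)$. Its regret is
$$\mathsf R_T=\max_{u\in K}\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$
Gradient descent guarantees $O(GD\sqrt T)$ regret [1], and curved losses allow logarithmic regret [2].

A curved feasible set can have the same effect. Huang et al. [3] and Anderson and Leith [4] showed this for linear losses, and Tsuchiya and Ito [5] showed it for convex losses. Let $x_\star$ minimize the mean loss, let $L$ be the norm of the mean gradient at $x_\star$, and suppose that a sphere of radius $\rho$, normal to that gradient at $x_\star$, encloses $K$. The main theorem of [5] gives
$$\mathsf R_T=O\big(A\ln T+\sqrt{CA\ln T}\big),\qquad A=G^2\rho/L,$$
at corruption level $C$, together with $O(\sqrt T)$ adversarial regret.

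This leaves three gaps. First, the coefficient $A$ involves the largest gradient and distant parts of $K$, although the decisions concentrate near $x_\star$. Second, the analysis carries a factor $\ln T$ into every geometry, including corners and uniformly convex sets. Third, the lower bounds of [5] concern ellipses only, and under corruption they miss the upper bound by a logarithmic factor. Lower bounds for general sphere-enclosed sets are left open there.

**Contributions of this paper.** We address all three with an algorithm that needs only $K$ and $G$. The norm is Euclidean in this introduction.

**Theorem 1 (informal version of Theorems 7 and 12).** *In the stochastic setting of [5],*
$$\limsup_{T\to\infty}\ \mathsf R_T/\ln T=O(\sigma_\star^2\rho_0/L),$$
*where $\sigma_\star^2\le G^2$ is the gradient variance at $x_\star$ and $\rho_0\le\rho$ is the local radius of curvature. On every convex body, a coefficient of this order is unavoidable over any neighborhood of the mean gradient.*

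Both $G/\sigma_\star$ and $\rho/\rho_0$ can be arbitrarily large. Our second result needs no geometric assumption. For the mean loss $f^\circ$, put
$$\psi(\varepsilon)=\max_{x\in K}\{\varepsilon\|x-x_\star\|-f^\circ(x)+f^\circ(x_\star)\}.$$

**Theorem 2 (informal version of Theorems 8 and 13).** *On every convex body and in every corrupted stochastic environment, the same algorithm has*
$$\mathsf R_T=O\Big(GD+\inf_{0<\lambda\le1}\lambda\Big[C+\sum_{t=1}^T\psi\Big(\frac{G}{\lambda\sqrt t}\Big)\Big]\Big).$$
*This is minimax optimal for every convex $(G/6)$-Lipschitz growth function of $f^\circ$, every $C$ and every $T$. The adversarial regret is $O(GD\sqrt T)$.*

Table 1 lists some consequences. Appendix A discusses recent work and the origins of our techniques.

| Setting | Tsuchiya and Ito [5] | This paper |
|---|---|---|
| Sphere-enclosed, $C=0$: coefficient of $\ln T$ | $G^2\rho/L$ | $\sigma_\star^2\rho_0/L$ |
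| Sphere-enclosed, any $C$ | $A\ln T+\sqrt{CA\ln T}$ | $A\ln(1+\frac{L\sqrt T}{G})+\sqrt{CA\ln(1+\frac{L\rho T}{C})}$ (minimax) |
| Corner with slope $\mu$, any $C$ | $A\ln T+\sqrt{CA\ln T}$ | $G^2D/\mu+\sqrt{CG^2D/\mu}$ |
| $q$-uniformly convex, fixed $q>2$, $C=0$ | $T^{\frac{q-2}{2(q-1)}}(\ln T)^{\frac{q}{2(q-1)}}$ | $T^{\frac{q-2}{2(q-1)}}$ |

*Table 1. Regret bounds for convex losses. The last row shows only the dependence on $T$.*

## 2 Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. Let $\nu\ge1$ be such that $\frac12\|\cdot\|^2$ is $\nu^{-2}$-strongly convex with respect to $\|\cdot\|$. One can take $\nu=1$ for the Euclidean norm and $\nu=(p-1)^{-1/2}$ for $\ell_p$ with $1<p\le2$. The symbols $O$, $\Omega$ and $\asymp$ hide universal constants only.

### 2.1 Online convex optimization

The set $K$ is compact and convex, with diameter $D>0$. Each loss $f$ is convex and comes with a subgradient map $\nabla f$ satisfying $\|\nabla f\|_*\le G$ on $K$. Differentiability is not required. The learner sees only $g_t=\nabla f_t(x_t)$.

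### 2.2 Assumptions on loss functions

We use the environments of [5]. An *adversarial* environment chooses $f_t$ arbitrarily. A *corrupted stochastic* environment draws $\tilde f_t$ from a fixed distribution, independently of the past and of $x_t$. It then replaces $\tilde f_t$ by $f_t$, possibly adaptively and at random, subject to
$$\mathbb E\sum_{t=1}^T\sup_K|f_t-\tilde f_t|\le C.$$
A *stochastic* environment has $f_t=\tilde f_t$, with the same subgradient map.

Write $f^\circ=\mathbb E\tilde f_t$, fix a minimizer $x_\star$ of $f^\circ$ on $K$, and let $\Delta(x)=f^\circ(x)-f^\circ(x_\star)$. Put $g^\circ=\mathbb E\nabla\tilde f_t(x_\star)$ and $L=\|g^\circ\|_*$. Statements that involve $g^\circ$ or $L$ assume that $L>0$ and that $\langle g^\circ,x-x_\star\rangle\ge0$ on $K$. The latter is automatic for differentiable losses.

### 2.3 Measuring the curvature of feasible sets

**Definition 3 (local radius).** For $0<a\le D$, let $\rho(a)\in(0,\infty]$ be the least value such that
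$$\langle g^\circ,x-x_\star\rangle\ge\frac{L}{2\rho(a)}\|x-x_\star\|^2\qquad\text{for all }x\in K\text{ with }\|x-x_\star\|\le a.$$
Set $\rho=\rho(D)$, $\rho_0=\lim_{a\downarrow0}\rho(a)$ and $\gamma_a=L/(2\rho(a))$.

In the Euclidean case, $\rho<\infty$ is the sphere-enclosed condition of [5], and $\rho$ is the smallest admissible radius. At a $C^2$ boundary point, $\rho_0$ is the largest principal radius of curvature. For example, at the end of the long axis of an ellipse with semi-axes $1$ and $b<1$, we have $\rho=1$ and $\rho_0=b^2$.

Since $\Delta(x)\ge\langle g^\circ,x-x_\star\rangle$, scaling along rays from $x_\star$ gives
$$\Delta(x)\ge\gamma_a\,\|x-x_\star\|\min\{\|x-x_\star\|,a\}\qquad(x\in K).\tag{1}$$

**Definition 4 (modulus).** Let $\psi(\varepsilon)=\max_{x\in K}\{\varepsilon\|x-x_\star\|-\Delta(x)\}$ and
$$\mathcal R_T(\psi,C)=GD+\inf_{0<\lambda\le1}\lambda\Big[C+\sum_{t=1}^T\psi\Big(\frac G{\lambda\sqrt t}\Big)\Big].$$
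We say that $f^\circ$ *has growth* $\phi$ if $\Delta(x)\ge\phi(\|x-x_\star\|)$ on $K$. In that case $\psi\le\phi^*$, where $\phi^*(\varepsilon)=\max_{0\le r\le D}\{\varepsilon r-\phi(r)\}$.

The following calculations are proved in Appendix B.

**Lemma 5.** *(a) If $\psi$ is nondecreasing and $0\le\psi(\varepsilon)\le D\varepsilon$, then for $b\ge1$ and $\varepsilon>0$,*
$$\sum_{t=1}^T\psi(b\varepsilon/\sqrt t)\le2b^2\Big(D\varepsilon+\sum_{t=1}^T\psi(\varepsilon/\sqrt t)\Big).$$

*(b) Let $L\le G$, $D\le4\rho$, $A=G^2\rho/L$ and $\psi_{L,\rho}(\varepsilon)=\rho\min\{\varepsilon,\varepsilon^2/L\}$. Then*
$$\mathcal R_T(\psi_{L,\rho},C)\asymp\mathcal S_T:=A\ln\Big(1+\frac{L\sqrt T}G\Big)+\sqrt{CA\ln\Big(1+\frac{L\rho T}C\Big)},$$
*where the last term is zero if $C=0$.*

### 2.4 Universal online learning

The analysis in [5] starts from the following guarantee of universal algorithms [6, 7], stated here with the dimension-free constants of [7]:
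$$\sum_{t=1}^T\langle g_t,x_t-u\rangle=O\Big(G\sqrt{\ln T\sum\nolimits_t\|x_t-u\|_2^2}+GD\ln T\Big).\tag{2}$$
The logarithm in (2) is present whatever the distances are. Section 4.1 proves a stronger inequality.

## 3 Regret lower bounds

The bounds in this section hold for randomized algorithms. Both use a standard two-point argument.

**Lemma 6.** *Consider two environments in which the feedback of each round before $t$ is the same function of the decision and of one random sign. Suppose that, given the history and the decision, the two means of this sign lie in $[-\frac12,\frac12]$ and differ by at most $1/\sqrt t$. If $B,B'\ge0$ satisfy $B+B'\ge J$ on $K$, then*
$$\mathbb EB(x_t)+\mathbb E'B'(x_t)\ge J/6.$$

*Proof.* Signs with means $m,m'$ have KL divergence at most $(m-m')^2/(1-m'^2)\le4/(3t)$. By the chain rule and Pinsker's inequality, the two laws of $x_t$ have total variation distance at most $\sqrt{2/3}\le5/6$. Integrate $B+B'$ against their common part. ∎

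The first bound uses linear losses on an arbitrary convex body, so it reflects the geometry of $K$ alone.

**Theorem 7.** *Fix $K$ and $g^\circ\neq0$, and let $\psi$ be the modulus of $\langle g^\circ,\cdot\rangle$. Let $0<\varepsilon\le\sigma/6$. For every algorithm, there is a stochastic environment with linear losses, $\|g_t-g^\circ\|_*\le\sigma$ and $\|\mathbb Eg_t-g^\circ\|_*\le3\varepsilon$, in which*
$$\mathsf R_T\ge\frac{\sigma^2\psi(\varepsilon)}{288\,\varepsilon^2}\ln\Big(1+\frac{4\varepsilon^2T}{\sigma^2}\Big).$$
*If $0<\rho_0<\infty$, the worst-case regret over such environments with mean in any fixed neighborhood of $g^\circ$ is therefore at least $(1-o(1))\frac{\sigma^2\rho_0}{576L}\ln T$.*

*Proof.* Choose a dual unit vector $e$ such that the convex function
$$F(s)=\max_{x\in K}\{s\langle e,x-x_\star\rangle-\Delta(x)\}$$
satisfies $F(\varepsilon)=\psi(\varepsilon)$. Since $F\ge0=F(0)$, the measure $F''$ gives mass at least $\psi(\varepsilon)/\varepsilon$ to $[-\varepsilon,\varepsilon]$.

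For $|s|\le3\varepsilon$, let $g_t=g^\circ-\sigma\xi_te$, where the $\xi_t$ are independent signs with mean $s/\sigma$. The excess mean loss in this environment is
$$\Delta_s(x)=\Delta(x)-s\langle e,x-x_\star\rangle+F(s).$$
Put $\eta_t=\min\{\varepsilon,\sigma/(2\sqrt t)\}$. On $K$,
$$\Delta_{s-\eta_t}+\Delta_{s+\eta_t}\ge F(s-\eta_t)+F(s+\eta_t)-2F(s)=\int(\eta_t-|s-v|)_+\,F''(dv).$$
Apply Lemma 6 and integrate over $|s|\le2\varepsilon$. This gives
$$2\int_{-3\varepsilon}^{3\varepsilon}\mathbb E_s\Delta_s(x_t)\,ds\ge\frac{\eta_t^2\psi(\varepsilon)}{6\varepsilon}.$$
With $n=\sigma^2/(4\varepsilon^2)\ge1$, the regret averaged over $s$ is thus at least
$$\frac{\psi(\varepsilon)}{72}\sum_{t=1}^T\min\{1,n/t\}\ge\frac{\psi(\varepsilon)}{72}\,n\ln(1+T/n).$$

For the last claim, take $u_j\to x_\star$ in $K$ with $r_j=\|u_j-x_\star\|$ and $Lr_j^2/(2\Delta(u_j))\to\rho_0$. Then $\varepsilon_j=2\Delta(u_j)/r_j\to0$, and $\psi(\varepsilon_j)/\varepsilon_j^2\ge\Delta(u_j)/\varepsilon_j^2\to\rho_0/(2L)$. ∎

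The second bound concerns corruption. In part (a), the losses supply the growth. Part (b) stays within the sphere-enclosed class of [5].

**Theorem 8.** *Fix an algorithm, $T\ge1$ and $C\ge0$.*

*(a) Let $K$ be any convex body, and let $\phi:[0,D]\to[0,\infty)$ be convex and $(G/6)$-Lipschitz with $\phi(0)=0$. Some environment with growth $\phi$ and corruption level at most $C$ forces $\mathsf R_T=\Omega(\mathcal R_T(\phi^*,C))$.*

*(b) Let $K$ be a Euclidean disc of radius $\rho$, and fix a number $0<L\le G/6$. Some sphere-enclosed environment with $\|g^\circ\|_2\in[L,2L]$ and corruption level at most $C$ forces $\mathsf R_T=\Omega(\mathcal S_T)$.*

*Proof of (a).* We hide the minimizer in nested intervals and use the corruption to flatten the loss on the interval that the learner is currently searching. Write $\Gamma=G/6$.

*Scales.* Let
$$V(\lambda)=\sum_{t=1}^T\max_{0\le r\le D}\{\Gamma r/\sqrt t-\lambda\phi(r)\}.$$
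If $V(1)\ge C$, set $\lambda=1$. Otherwise, since $V$ is continuous and $V(0)>0$, choose $\lambda\in(0,1)$ with $V(\lambda)=\lambda C$. In both cases $\lambda C\le V(\lambda)$.

Define $\bar r_t=\max_{0\le r\le D}\{r-\lambda\sqrt t\,\phi(r)/\Gamma\}$. This sequence is nonincreasing, and $V(\lambda)=\Gamma\sum_t\bar r_t/\sqrt t$. The value $\bar r_t$ is at most the maximizing $r$, so the left derivative satisfies $\phi'\le\Gamma/(\lambda\sqrt t)$ on $(0,\bar r_t]$. For $k\ge0$, set
$$a_k=D4^{-k},\qquad\tau_k=|\{t\le T:\bar r_t\ge a_k\}|,\qquad\varepsilon_k=\frac{\Gamma}{\sqrt{\max\{\tau_k,1\}}},\qquad\tilde\varepsilon_k=\min\{\Gamma,\varepsilon_k/\lambda\}.$$
Then $\phi'\le\tilde\varepsilon_k$ on $(0,a_k]$. *Phase $k$* consists of the rounds $\tau_{k-1}<t\le\tau_k$, with $\tau_{-1}=0$. In this phase $a_k\le\bar r_t\le4a_k$. The sum of $\Gamma/\sqrt t$ over the phase is at most $2(\tau_k-\tau_{k-1})\varepsilon_k$, so
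$$V(\lambda)\le8\sum_k(\tau_k-\tau_{k-1})\,a_k\varepsilon_k.\tag{3}$$

*Losses.* Let $I_0=[0,D]$. Let $I_{k+1}$ be the leftmost or the rightmost quarter of $I_k$, chosen by independent fair coins before the game, and let $\{\theta\}=\bigcap_kI_k$. The *level* of $v\ne\theta$ is the largest $j$ with $v\in I_j$. For $v$ of level $j$ and $t$ in phase $k$, put
$$\tilde p(v)=\tilde\varepsilon_j\operatorname{sgn}(v-\theta),\qquad p_t(v)=\begin{cases}\varepsilon_j\operatorname{sgn}(v-\theta),&v\in I_k,\\ \tilde p(v),&v\notin I_k.\end{cases}$$
Both functions vanish at $\theta$ and are nondecreasing. In rounds that belong to no phase, set $p_t=\tilde p$.

For a nondecreasing $p$ with $|p|\le2\Gamma$ and for $U$ uniform on $[-4\Gamma,4\Gamma]$, define
$$F_{p,U}(z)=4\Gamma\int_0^z\operatorname{sgn}(p(v)-U)\,dv.$$
This function is convex. Its reported subgradient $4\Gamma\operatorname{sgn}(p(z)-U)$ has mean $p(z)$. Moreover, $\mathbb E\sup|F_{p,U}-F_{p',U}|\le\int|p-p'|$.

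Translate $K$ so that $0$ and $De$ lie in $K$, with $\|e\|=1$. Let $z(\cdot)$ be a linear functional of norm one with $z(e)=1$. Since $D$ is the diameter, $z(K)=[0,D]$. With independent $U_t$, take
$$\tilde f_t(x)=F_{\tilde p,U_t}(z(x))+\Gamma\|x-z(x)e\|,\qquad f_t(x)=F_{p_t,U_t}(z(x))+\Gamma\|x-z(x)e\|.$$
These losses are $6\Gamma$-Lipschitz, and $x_\star=\theta e$. Since $|\tilde p(v)|\ge\phi'(|v-\theta|)$,
$$\Delta(x)\ge\phi(|z(x)-\theta|)+\Gamma\|x-z(x)e\|\ge\phi(\|x-x_\star\|).$$
If $\lambda=1$, there is no corruption. Otherwise a round $t$ of phase $k$ uses corruption at most $a_k\tilde\varepsilon_k\le\Gamma\bar r_t/(\lambda\sqrt t)$, and the total is at most $V(\lambda)/\lambda=C$.

*Regret.* The expected regret of round $t$ against $x_\star$ is at least $\mathbb EB_t(x_t)$, where $B_t(x)=\int_\theta^{z(x)}p_t\ge0$. Let $t$ be in phase $k$, and flip the coin that selects $I_{k+1}$. In every earlier round, the two slope functions agree outside $I_k$ and have absolute value at most $\varepsilon_k\le\Gamma/\sqrt t$ inside it. Hence Lemma 6 applies.

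The middle half of $I_k$ separates the two minimizers, so $B_t+B_t'\ge a_k\varepsilon_k/2$. Averaged over the coins, round $t$ therefore contributes at least $a_k\varepsilon_k/24$. By (3), some outcome of the coins gives $\mathsf R_T\ge V(\lambda)/192$.

Finally, one of the deterministic losses $\Gamma\|x\|$ and $\Gamma\|x-De\|$ forces regret $\Gamma D/2$ in the first round, and both have growth $\phi$. By Lemma 5(a), $\mathcal R_T(\phi^*,C)=O(GD+V(\lambda))$, which completes the proof. ∎

Part (b) adapts this construction to an arc of the circle. Its proof is in Appendix C.

## 4 Regret upper bounds

### 4.1 The algorithm and a Lorentz-norm inequality

Let $w_0=1$, let $w_1,\dots,w_T\in[0,1]$, and put $W_t=\sum_{s\le t}w_s$. For a nonnegative sequence $r=(r_0,\dots,r_T)$, the weighted Lorentz $\ell_{2,1}$ norm is
$$\Lambda(r)=\int_0^\infty\Big(\sum_{s:\,r_s>z}w_s\Big)^{1/2}dz.$$
Missing entries of a sequence are taken to be zero.

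**Lemma 9.** *(a) Given an ordering of the indices, let $\beta_s$ be the increase of the square root of the cumulative weight at index $s$. Then $\sum_s\beta_sr_s\le\Lambda(r)$, with equality if the ordering makes $r$ nonincreasing. In particular, $\Lambda$ is monotone, positively homogeneous and subadditive.*

*(b) $\sum_sw_sr_s/\sqrt{W_s}\le2\Lambda(r)$.*

*(c) If all $r_s\le D$, then $\Lambda(r)\le(D\sum_sw_sr_s)^{1/2}$.*

*(d) If $\bar r_t=\sum_{s<t}w_sr_s/W_{t-1}$ for $t\ge1$, then $\Lambda(\bar r)\le6\Lambda(r)$.*

*Proof.* (a) For an index set of weight $N$, the sum of its $\beta_s$ is the integral of $1/(2\sqrt v)$ over a subset of $(0,\infty)$ of measure $N$. It is thus at most $\sqrt N$, with equality for an initial segment. Apply this to $\{s:r_s>z\}$ and integrate in $z$. So $\Lambda$ is a maximum of linear functionals with nonnegative coefficients.

(b) Use (a) with the time ordering, for which $\beta_s\ge w_s/(2\sqrt{W_s})$.

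(c) Apply the Cauchy–Schwarz inequality on $[0,D]$.

(d) Write $\bar r=\sum_sw_sr_sv^{(s)}$ with $v^{(s)}_t=\mathbf 1\{t>s\}/W_{t-1}$. If $v_t^{(s)}>z$, then $z<1/W_s$ and $W_t\le2W_{t-1}<2/z$. Therefore
$$\Lambda(v^{(s)})\le\int_0^{1/W_s}\sqrt{2/z}\,dz=2\sqrt{2/W_s}.$$
Subadditivity and (b) finish the proof. ∎

For $a>0$, let $h_a(r)=(r^2+a^2)/(2a)$ if $0\le r\le a$, and $h_a(r)=r$ if $r\ge a$. This Huber function is convex, nondecreasing and 1-Lipschitz in $r$. It is nondecreasing in $a$, and $h_a(r)\le r+a/2$.

The algorithm is optimistic follow-the-regularized-leader. It records a scale $\delta_s$ for each past round, and its regularizer is the Lorentz norm of the Huber functions at these scales.

> **Algorithm 1.** Choose any $x_0\in K$. Set $w_0=1$, $\delta_0=D$ and $S_0=0$. In round $t\ge1$:
>
> 1. Set $m_t=\sum_{s<t}w_sx_s/W_{t-1}$, $\ \hat g_t=S_{t-1}/t$, and
> $$\Phi_t(x)=\Lambda\big((h_{\delta_s}(\|x-m_t\|))_{s<t}\big).$$
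> 2. Play $x_t=\arg\min_{x\in K}\{\langle S_{t-1}+\hat g_t,x\rangle+\nu G\,\Phi_t(x)\}$.
> 3. Observe $g_t$. Set $S_t=S_{t-1}+g_t$ and $w_t=\|g_t-\hat g_t\|_*^2/(4G^2)$.
> 4. Compute $y_t=\arg\min_{x\in K}\{\langle S_t,x\rangle+\nu G\,\Phi_t(x)\}$.
> 5. Let $\delta_t$ be the least number $D2^{-k}$, with integer $k\ge0$, that is at least $\max\{\|x_t-m_t\|,\|y_t-m_t\|,D/t\}$.

Sorting the indices by decreasing $\delta_s$ sorts the Huber values for every $x$. Lemma 9(a) therefore gives
$$\Phi_t(x)=\sum_{s<t}\beta_s\,h_{\delta_s}(\|x-m_t\|),\qquad\sum_{s<t}\beta_s=\sqrt{W_{t-1}},\tag{4}$$
with $\beta_s\ge0$ independent of $x$. Steps 2 and 4 are thus convex problems. They are strongly convex because the scale $D$ has weight at least one. Only the total weight at each scale is needed, so the algorithm stores $O(d+\ln t)$ numbers.

**Theorem 10.** *For every sequence with $\|g_t\|_*\le G$, every $T$ and every $u\in K$, Algorithm 1 satisfies*
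$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le c\nu^2GD+c\nu\int_0^D\Big(\sum_{t:\,\|x_t-u\|>z}\|g_t-\hat g_t\|_*^2\Big)^{1/2}dz,\tag{5}$$
*where $c\ge1$ is a universal constant. In particular, if $r_{(1)}\ge\dots\ge r_{(T)}$ are the sorted distances $\|x_t-u\|$, then*
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le c\nu^2GD+2c\nu G\sum_{i=1}^T\frac{r_{(i)}}{\sqrt i}.\tag{6}$$

The last sum is at most $2D\sqrt T$, and by Cauchy–Schwarz it is at most $(\ln(eT)\sum_t\|x_t-u\|^2)^{1/2}$. In the Euclidean case, (6) thus implies both the $O(GD\sqrt T)$ adversarial bound and (2).

The main step is to bound the total movement with no factor for the number of scales. Write $\ell_t=\|x_t-y_t\|$ and $M=\sum_{t=1}^T\sqrt{w_t}\,\ell_t$.

**Lemma 11.** $M\le400\,\nu\,\Lambda(\delta)$.

*Proof.* Let $a_k=D2^{-k}$, and let $n_k$ be the total weight of the indices $0\le s\le T$ with $\delta_s=a_k$. Fix a round $t$ with $w_t>0$ and $\delta_t=a_k$. Let $n_i'\le n_i$ be the weight at scale $a_i$ among the indices $s<t$, and put $J=n_k'$. We claim that
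$$\sqrt{w_t}\,\ell_t\le7\nu\,\frac{w_t}{(J+w_t)^{3/4}}\;a_k^{3/4}\sum_{i\le k}(n_ia_i)^{1/4}.\tag{7}$$

Suppose first that $w_t>J$. Since $\ell_t\le2a_k$ and $J+w_t\le n_k$,
$$\sqrt{w_t}\,\ell_t\le\frac{2\sqrt2\,a_kw_t}{\sqrt{J+w_t}}\le\frac{3a_kn_k^{1/4}w_t}{(J+w_t)^{3/4}}.$$
The term $i=k$ of (7) covers this.

Now suppose that $w_t\le J$. Both $x_t$ and $y_t$ lie in the ball of radius $a_k$ around $m_t$. On this ball, the terms of (4) with $\delta_s\ge a_k$ are quadratic in $\|x-m_t\|$. They form an initial segment of the ordering, of weight $N=\sum_{i\le k}n_i'$, so they have $\beta_s\ge w_s/(2\sqrt N)$. Hence $\nu G\Phi_t$ is $(G\alpha/\nu)$-strongly convex on the ball, where
$$\alpha=\frac1{2\sqrt N}\sum_{i\le k}\frac{n_i'}{a_i}.$$
Adding the optimality inequalities of $x_t$ and $y_t$ gives $(G\alpha/\nu)\ell_t^2\le\langle g_t-\hat g_t,x_t-y_t\rangle$. So $\ell_t\le2\nu\sqrt{w_t}/\alpha$.

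For each $i\le k$, the sum in $\alpha$ is at least $(J/a_k)^{3/4}(n_i'/a_i)^{1/4}$. Together with $\sqrt N\le\sum_{i\le k}\sqrt{n_i'}$, this yields
$$\frac1\alpha\le2\Big(\frac{a_k}J\Big)^{3/4}\sum_{i\le k}(n_i'a_i)^{1/4}.$$
Now (7) follows from $J\ge(J+w_t)/2$ and $4\cdot2^{3/4}\le7$.

Over the rounds at scale $a_k$, the factors $w_t(J+w_t)^{-3/4}$ sum to at most $\int_0^{n_k}v^{-3/4}dv=4n_k^{1/4}$. With $b_k=a_k\sqrt{n_k}$, we obtain
$$M\le28\nu\sum_k\sum_{i\le k}2^{-(k-i)/4}\sqrt{b_ib_k}\le\frac{28\nu}{1-2^{-1/4}}\sum_kb_k\le200\nu\sum_kb_k.$$
The second inequality is Cauchy–Schwarz for each fixed value of $k-i$. Finally, the integrand of $\Lambda(\delta)$ is at least $\sqrt{n_k}$ on $[a_k/2,a_k)$, so $\sum_kb_k\le2\Lambda(\delta)$. ∎

*Proof of Theorem 10.* Let $r_s=\|x_s-u\|$ for $0\le s\le T$, and let $F_t(x)=\langle S_{t-1},x\rangle+\nu G\Phi_t(x)$.

We have $m_{t+1}-m_t=w_t(x_t-m_t)/W_t$. Dropping the entry $s=t$ from $\Phi_{t+1}$ and using (4) gives
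$$\Phi_{t+1}\ge\Phi_t-\sqrt{W_{t-1}}\,\|m_{t+1}-m_t\|\ge\Phi_t-w_t\delta_t/\sqrt{W_t}.$$
The optimality of $y_t$, followed by that of $x_t$, then shows that
$$\min_KF_{t+1}+\frac{\nu Gw_t\delta_t}{\sqrt{W_t}}\ \ge\ F_t(y_t)+\langle g_t,y_t\rangle\ \ge\ \min_KF_t+\langle g_t,x_t\rangle-\langle g_t-\hat g_t,x_t-y_t\rangle.$$
Sum over $t$, and use $F_1\ge0$ and Lemma 9(b):
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\nu G\,\Phi_{T+1}(u)+2\nu G\Lambda(\delta)+2GM.$$
From $h_a(r)\le r+a/2$ and Lemma 9(b),
$$\Phi_{T+1}(u)\le\sqrt{W_T}\,\|u-m_{T+1}\|+\tfrac12\Lambda(\delta)\le\frac{\sum_sw_sr_s}{\sqrt{W_T}}+\tfrac12\Lambda(\delta)\le2\Lambda(r)+\tfrac12\Lambda(\delta).$$
With Lemma 11, this gives
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\nu G\big(2\Lambda(r)+803\Lambda(\delta)\big).\tag{8}$$

It remains to compare $\delta$ with $r$. Since $\|m_t-u\|\le\bar r_t$, Step 5 gives $\delta_t\le2(r_t+\bar r_t+\ell_t+D/t)$ for $t\ge1$. The weights are at most one, so $\Lambda(\ell)\le\sqrt{DM}$ by Lemma 9(c), and $\Lambda((D/t)_{t\ge1})\le\int_0^D\sqrt{D/z}\,dz=2D$. Lemmas 9(d) and 11 now give
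$$\Lambda(\delta)\le5D+14\Lambda(r)+40\sqrt{\nu D\Lambda(\delta)}\le805\nu D+14\Lambda(r)+\tfrac12\Lambda(\delta).$$
Thus $\Lambda(\delta)\le1610\nu D+28\Lambda(r)$. Substitute this in (8). The entry $r_0$ contributes at most $D$ to $\Lambda(r)$, and (5) follows.

For (6), use $\|g_t-\hat g_t\|_*\le2G$ and
$$\int_0^D|\{t\ge1:r_t>z\}|^{1/2}dz=\sum_{i=1}^T(\sqrt i-\sqrt{i-1})\,r_{(i)}\le\sum_{i=1}^T\frac{r_{(i)}}{\sqrt i}.\qquad∎$$

### 4.2 Regret bounds in stochastic environments

The next theorem sharpens [5, Theorem 10].

**Theorem 12.** *Consider a stochastic environment with the Euclidean norm and $\rho<\infty$. Suppose that $0\le\sigma\le2G$ and $H\ge0$ satisfy*
$$\mathbb E\|\nabla f_t(x)-g^\circ\|^2\le\sigma^2+H^2\|x-x_\star\|^2\qquad(x\in K).\tag{9}$$
*Then, for every $a\in(0,D]$, Algorithm 1 achieves*
$$\mathsf R_T=O\Big(\frac{\sigma^2\rho(a)}L\Big(\ln T+\frac Da\Big)+\frac{H^2D^2\rho}L+GD\sqrt{\ln(eT)}\Big).$$
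*If, in place of (9), $\nabla f_t$ is almost surely continuous at $x_\star$, then*
$$\limsup_{T\to\infty}\frac{\mathsf R_T}{\ln T}=O\Big(\frac{\sigma_\star^2\rho_0}{L}\Big),\qquad\sigma_\star^2=\mathbb E\|\nabla f_t(x_\star)-g^\circ\|^2.$$

Differentiable convex functions have continuous gradients, so the second statement holds under the hypotheses of [5]. Its coefficient has the order of the local lower bound in Theorem 7.

*Proof.* Let $r_t=\|x_t-x_\star\|$, and let $\mathbb E_t$ condition on the rounds before $t$. Put $b_t=\mathbb E_tg_t$. By (9) and Jensen's inequality, $\|b_t-g^\circ\|\le\sigma+Hr_t$. Write
$$\hat g_t-g^\circ=\frac1t\sum_{s<t}(b_s-g^\circ)+Z_t,\qquad Z_t=\frac1t\Big(\sum_{s<t}(g_s-b_s)-g^\circ\Big).$$
Orthogonality of martingale differences gives $\mathbb E\|Z_t\|^2\le G^2/t$. With $\tilde r_t=\frac1t\sum_{s\le t}r_s$, we have
$$\mathbb E_t\|g_t-\hat g_t\|^2\le8\sigma^2+2H^2r_t^2+6H^2\tilde r_t^2+6\|Z_t\|^2.$$
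Hardy's inequality gives $\sum_t\tilde r_t^2\le4\sum_tr_t^2$.

Let $N(z)=\sum_t\Pr(r_t>z)$. The event $\{r_t>z\}$ is determined before round $t$. Taking expectations in (5) with $u=x_\star$ and using Jensen's inequality, we get, for a universal $c'$,
$$\mathsf R_T\le c'GD\sqrt{\ln(eT)}+c'HD\Big(\mathbb E\sum_tr_t^2\Big)^{1/2}+c'\sigma\int_0^D\sqrt{N(z)}\,dz.\tag{10}$$
Since $\mathsf R_T=\mathbb E\sum_t\Delta(x_t)$, inequality (1) implies
$$\gamma_D\,\mathbb E\sum_tr_t^2\le\mathsf R_T,\qquad\int_0^D\gamma_a\min\{z,a\}N(z)\,dz\le\mathsf R_T.$$
The second term of (10) is therefore at most $\mathsf R_T/4+(c'HD)^2/\gamma_D$. For the third term, use $N\le T$ on $[0,a/\sqrt T]$ and the AM–GM inequality elsewhere. It is at most
$$c'\sigma a+\frac{\mathsf R_T}4+\int_{a/\sqrt T}^D\frac{(c'\sigma)^2\,dz}{\gamma_a\min\{z,a\}}\le2c'GD+\frac{\mathsf R_T}4+\frac{(c'\sigma)^2}{\gamma_a}\Big(\frac{\ln T}2+\frac Da\Big).$$
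Rearranging proves the first claim.

For the second claim, fix $\sigma\in(\sigma_\star,2G]$. By dominated convergence, the left side of (9) is at most $\sigma^2$ within some distance $b>0$ of $x_\star$. It is at most $4G^2$ everywhere, so (9) holds with $H=2G/b$. Divide the first claim by $\ln T$ and let $T\to\infty$. Then let $a\downarrow0$ and $\sigma\downarrow\sigma_\star$. ∎

### 4.3 Regret bounds in corrupted stochastic environments

**Theorem 13.** *On every convex body and in every environment with corruption level at most $C$, Algorithm 1 achieves*
$$\mathsf R_T=O\big(\nu^2\,\mathcal R_T(\psi,C)\big).$$

For the Euclidean norm, Theorems 8(a) and 13 show that the minimax regret under growth $\phi$ is $\Theta(\mathcal R_T(\phi^*,C))$. Algorithm 1 attains it without knowing $\phi$, $C$ or $T$. Because $\psi$ is defined through $\Delta$, the bound benefits from the curvature of $K$ and of $f^\circ$ at the same time.

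*Proof.* We may assume $\mathsf R_T\ge0$. Let $u$ attain the maximum in the definition of $\mathsf R_T$. It need not equal $x_\star$. Comparing it with $x_\star$ and using the corruption budget gives
$$T\Delta(u)\le2C,\qquad\mathbb E\sum_t\Delta(x_t)\le\mathsf R_T+2C.$$
Fix $\lambda\in(0,1]$, and let $t(i)$ be the round with $\|x_{t(i)}-u\|=r_{(i)}$. The triangle inequality through $x_\star$ and the definition of $\psi$ give
$$\frac{2c\nu G\,r_{(i)}}{\sqrt i}\le\frac\lambda2\big(\Delta(x_{t(i)})+\Delta(u)\big)+\lambda\psi\Big(\frac{4c\nu G}{\lambda\sqrt i}\Big).$$
By convexity of the losses and (6),
$$\mathsf R_T\le c\nu^2GD+\frac\lambda2(\mathsf R_T+4C)+\lambda\sum_{i=1}^T\psi\Big(\frac{4c\nu G}{\lambda\sqrt i}\Big).$$
Move $\lambda\mathsf R_T/2$ to the left side. Apply Lemma 5(a) with $b=4c\nu$ and $\varepsilon=G/\lambda$, and take the infimum over $\lambda$. ∎

**Corollary 14.** *Suppose that $\rho<\infty$. Algorithm 1 achieves both*
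$$\mathsf R_T=O(\nu^2\mathcal S_T)\qquad\text{and}\qquad\mathsf R_T=O\big(\nu^2(Q+\sqrt{CQ})\big),$$
*where*
$$Q=\inf_{0<a\le D}\frac{G^2\rho(a)}L\Big(\ln(eT)+\frac Da\Big).$$
*If $\langle g^\circ,x-x_\star\rangle\ge\mu\|x-x_\star\|$ on $K$ for some $\mu>0$, then $Q\le G^2D/(2\mu)$ for every $T$.*

*Proof.* Definition 3 implies $\|x-x_\star\|\le2\rho$ on $K$. So $D\le4\rho$, and
$$\psi(\varepsilon)\le\min\{2\rho\varepsilon,\ \rho\varepsilon^2/(2L)\}\le2\psi_{L,\rho}(\varepsilon).$$
Theorem 13 and Lemma 5(b) give the first bound.

By (1), $\psi(\varepsilon)\le\varepsilon^2/(4\gamma_a)+D\varepsilon\,\mathbf 1\{\varepsilon>a\gamma_a\}$. Hence
$$\lambda\sum_{t=1}^T\psi\Big(\frac G{\lambda\sqrt t}\Big)\le\frac1\lambda\Big(\frac{G^2\ln(eT)}{4\gamma_a}+\frac{2G^2D}{a\gamma_a}\Big).$$
The infimum of the right side over $a$ is at most $4Q/\lambda$. Some point of $K$ is at distance $a/2$ from $x_\star$, so $\rho(a)\ge a/4$ and therefore $GD\le4Q$. Taking $\lambda=\min\{1,\sqrt{Q/C}\}$ gives the second bound.

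Under the last hypothesis, $\rho(a)\le La/(2\mu)$. Let $a\downarrow0$. ∎

By Theorem 8(b), $\mathcal S_T$ is the minimax rate for Euclidean sphere-enclosed problems with $L\le G/6$. The choice $a=D$ recovers [5, Theorem 13]. The last hypothesis holds whenever $g^\circ$ is interior to the negative normal cone at $x_\star$. This is the corner case of [5], where their bound grows as $\ln T$ and ours stays bounded.

### 4.4 Regret bounds for uniformly convex sets

Let $K$ be $(\kappa,q)$-uniformly convex with respect to a norm $|\cdot|$ with $\|\cdot\|\le\xi|\cdot|$. By [5, Lemma 16], $\langle g^\circ,x-x_\star\rangle\ge\frac\kappa4|g^\circ|_*|x-x_\star|^q$ on $K$. The next result therefore applies with $\gamma=\kappa|g^\circ|_*/(4\xi^q)$.

**Corollary 15.** *Suppose that $\Delta(x)\ge\gamma\|x-x_\star\|^q$ on $K$, with $q>2$. Then Algorithm 1 achieves*
$$\mathsf R_T=O\big(\nu^2(GD+Q_q+C^{1/q}Q_q^{1-1/q})\big),\qquad Q_q=\frac{2(q-1)}{q-2}\Big(\frac{G^q}\gamma\Big)^{\frac1{q-1}}T^{\frac{q-2}{2(q-1)}}.$$

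*Proof.* The quantity $\varepsilon r-\gamma r^q$ is positive only if $r^{q-1}<\varepsilon/\gamma$. So $\psi(\varepsilon)\le(\varepsilon^q/\gamma)^{1/(q-1)}$, and
$$\lambda\sum_{t=1}^T\psi\Big(\frac G{\lambda\sqrt t}\Big)\le\lambda^{-1/(q-1)}Q_q.$$
Take $\lambda=\min\{1,(Q_q/C)^{(q-1)/q}\}$ in Theorem 13. ∎

For each fixed $q>2$, this removes every logarithmic factor from [5, Theorems 15 and 17].

## 5 Conclusion

We replaced the second-order inequality of universal online learning by a Lorentz-norm inequality. With it, one algorithm attains the minimax regret across growth functions and corruption levels, and its stochastic regret is governed by the curvature and the noise at the optimum.

Several questions remain. We have not optimized the constants, and we do not show that the factor $\nu^2$ is necessary for non-Euclidean norms. Theorem 12 covers only Euclidean, uncorrupted environments. We also do not prove the $O(d\ln T)$ bound for exp-concave losses that the algorithms used in [5] have.

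## Appendix A. Additional related work

**Universal and horizon-free bounds.** Recent universal algorithms [8, 9] dispense with a grid of experts, but their squared-distance bounds keep a logarithmic factor. Sakaue [10] bounds the linearized regret by
$$O\Big(GW+\Big(GW\sum\nolimits_t\langle g_t,u-x_t\rangle_+\Big)^{1/2}\Big),$$
where $W$ is a width of $K$ that can be of order $D\sqrt d$. A self-bounding argument turns this into bounded regret at corners, with $W$ in place of our $D$. For linear losses, bounded stochastic regret on polytopes was already known [3, 11]. Variance-dependent logarithmic regret for smooth, strongly convex losses appears in [12].

**Growth conditions.** Power-type growth has been studied for the final error of stochastic optimization [13, 14], and $\psi$ is a relative of the local modulus of continuity in [15]. Those works do not charge the learner for its queries, and they have no adversary or corruption.

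**Origins of the techniques.** Centering at a weighted average of past decisions is due to [16, Section 6], with a precursor in [17]. The optimistic step follows [18]. Self-bounding with a free parameter $\lambda$ follows [19, 20, 5]. Parts (a) and (d) of Lemma 9 are weighted forms of classical facts about Lorentz spaces. Hard instances that agree away from their minimizers are standard in lower bounds such as [14], and using corruption to weaken the early signal appears in [20, 5]. To our knowledge, the regularizer $\Phi_t$, Lemma 11 and inequality (5) are new.

## Appendix B. Proof of Lemma 5

(a) Let $m=\lceil b^2\rceil\le2b^2$. The terms with $t<m$ sum to at most $2Db\varepsilon\sqrt{m-1}\le2b^2D\varepsilon$. For $t\ge m$, we have $b/\sqrt t\le1/\sqrt{\lfloor t/m\rfloor}$, and each value of $\lfloor t/m\rfloor$ occurs at most $m$ times.

(b) Put $b=L\sqrt T/G$ and $n=(G/(L\lambda))^2\ge1$. Splitting the sum at $t=n$ gives
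$$\lambda\sum_{t=1}^T\psi_{L,\rho}\Big(\frac G{\lambda\sqrt t}\Big)=\frac A\lambda\sum_{t=1}^T\min\Big\{\frac1{\sqrt{nt}},\frac1t\Big\}\asymp v(\lambda):=\frac A\lambda\ln(1+\lambda b).$$
The term $t=1$ equals $G\rho$, so it absorbs $GD$. The function $v$ is decreasing on $(0,\infty)$, which settles the case $C=0$.

For $C>0$, let $w=Ab^2/C=L\rho T/C$ and $\lambda_0=\sqrt{(A/C)\ln(1+w)}$. Then $\mathcal S_T=v(1)+\lambda_0C$. Also,
$$\ln(1+\lambda_0b)=\ln\big(1+\sqrt{w\ln(1+w)}\big)\asymp\ln(1+w),$$
so $v(\lambda_0)\asymp\lambda_0C$. By monotonicity, $\lambda C+v(\lambda)=\Omega(\lambda_0C+v(1))$ for every $\lambda\in(0,1]$. The choice $\lambda=\min\{1,\lambda_0\}$ attains this order. ∎

## Appendix C. Proof of Theorem 8(b)

Center the disc at the origin and write its points as $(z,y)$. Its lower boundary is $\chi(z)=-\sqrt{\rho^2-z^2}$. On $[0,\rho/2]$, we have $0\le\chi'\le1$ and $\chi''\le2/\rho$.

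Construct $\lambda$, the phases, $I_k$, $\theta$, $\tilde p$ and $p_t$ as in part (a), with $\rho/2$ in place of $D$, with $C/3$ in place of $C$, and with $\phi(r)=Lr^2/\rho$. This $\phi$ is $\Gamma$-Lipschitz on $[0,\rho/2]$. Points outside $I_0$ are given level 0. The oscillation of $L\chi'$ on $I_k$ is at most
$$2La_k/\rho=\phi'(a_k)\le\tilde\varepsilon_k.\tag{11}$$

*Uncorrupted losses.* For $v$ of level $j$, let $\omega(v)=-L\chi'(\min I_j)$ if $v>\theta$, and $\omega(v)=-L\chi'(\max I_j)$ if $v<\theta$. Let $\omega(\theta)=-L\chi'(\theta)$. Then $\omega$ is nondecreasing and $|\omega|\le\Gamma$. Define
$$\tilde f_t(z,y)=Ly+F_{\tilde p+\omega,\,U_t}(z).$$
At $x_\star=(\theta,\chi(\theta))$, the mean subgradient is $g^\circ=L(-\chi'(\theta),1)$. It points to the center of the disc, and its norm lies in $[L,2L]$. So $x_\star$ is optimal and the instance is sphere-enclosed with radius $\rho$.

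*Corruption.* If $\lambda=1$, or if $t$ belongs to no phase, let $f_t=\tilde f_t$. Otherwise let $t$ be in phase $k$. Let $\chi_k$ be the affine function that agrees with $\chi$ at the endpoints of $I_k$. Let $\omega_k$ equal $-L\chi_k'$ on $I_k$ and $\omega$ elsewhere. This function is nondecreasing and depends only on $I_0,\dots,I_k$. Set
$$f_t(z,y)=L\max\{y,\chi_k(z)\}+F_{p_t+\omega_k,\,U_t}(z),$$
with a subgradient map for the first term that depends only on $I_k$. All these losses are convex and $6\Gamma$-Lipschitz.

By (11), each of $L\sup(\chi_k-\chi)$ and $\int|\omega_k-\omega|$ is at most $a_k\tilde\varepsilon_k$. So is $\int|p_t-\tilde p|$. The total corruption is therefore at most $3V(\lambda)/\lambda=C$.

*Regret.* In a corrupted round, the function
$$z\mapsto L\max\{\chi(z),\chi_k(z)\}+\int_0^z\omega_k$$
is convex and constant on $I_k$, so $\theta$ minimizes it. In an uncorrupted round, $z\mapsto L\chi(z)+\int_0^z\omega$ is convex with subgradient zero at $\theta$. Since $y\ge\chi(z)$ on the disc, in both cases the mean loss at $(z,y)$ exceeds that at $x_\star$ by at least $\int_\theta^zp_t$.

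Let $t$ be in phase $k$, and flip the coin that selects $I_{k+1}$. If $\lambda<1$, the functions $\chi_j$ and $\omega_j$ used in earlier rounds do not change. If $\lambda=1$, then $\omega$ changes only on $I_k$, and by (11) it changes by at most $\varepsilon_k$. In both cases the sign means lie in $[-\frac12,\frac12]$ and differ by at most $3\varepsilon_k/(4\Gamma)\le1/\sqrt t$.

Lemma 6 and (3) now give $\mathsf R_T\ge V(\lambda)/192$ for some outcome of the coins, as in part (a). Finally, $\lambda C\le3V(\lambda)$ and
$$\phi^*(\varepsilon/6)\ge\tfrac14\psi_{L,\rho}(\varepsilon/6)\ge\tfrac1{144}\psi_{L,\rho}(\varepsilon).$$
In particular, the term $t=1$ gives $V(\lambda)\ge G\rho/144$. Hence $V(\lambda)=\Omega(\mathcal R_T(\psi_{L,\rho},C))$, which is $\Omega(\mathcal S_T)$ by Lemma 5(b). ∎
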